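\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator*{\plim}{p-lim}
\allowdisplaybreaks

\title[Threshold and Saturation of Feature Unlearning]{Threshold and Saturation of Feature Unlearning:\\ All-Time Analysis of Two-Layer Networks under Online SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A wide two-layer network trained by online stochastic gradient descent (SGD) on a single-index teacher can align with the teacher and later lose that alignment. Imai, Nishiyama and Imaizumi proved a sufficient condition for this \emph{feature unlearning} in a singular limit of the infinite-width differential equation. We give a necessary and sufficient condition for the equation itself, with no assumption on time scales. Unlearning occurs exactly when the initial second-layer weight exceeds a threshold, and the threshold is finite exactly when one Taylor coefficient, of some order $q$, is positive. The alignment then decays like $\tau^{-1/q}$ with an explicit constant. We next describe the high-dimensional SGD recursion at large finite width $m$, uniformly over all iterations. It follows the differential equation on a clock that stops, so that unlearning saturates at an alignment of order $m^{-1/q}$, whose constant we compute. Finally, at infinite width, we prove the same decay law for non-identical second-layer weights.
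\end{abstract}

\maketitle

\section{Introduction}

\textbf{Background.}
The first layer of a neural network does not always keep the features that it acquires. \citet{montanari2025} found such \emph{feature unlearning} for gradient flow on an empirical risk, by dynamical mean-field theory. \citet{imai2026} found a counterpart for large-batch online SGD. At infinite width they reduced training to an ordinary differential equation (ODE) for the alignment $R$ and the second-layer weight $a$. Their main theorem gives conditions under which $R\to0$ and $a\to\infty$.

\textbf{Motivation.}
That theorem concerns the limit in which $R$ moves infinitely faster than $a$. The ODE obtained from SGD contains no such small parameter, and the two are connected by an ansatz. Moreover, the ODE is known to approximate SGD on bounded time intervals, whereas unlearning is a statement about infinite time. The conditions are also only sufficient, and all second-layer weights must start at one value. We ask exactly when the ODE unlearns, and how much of the phenomenon remains at finite width or with unequal weights.

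\textbf{Approach.}
We construct a barrier in the $R$--$a$ plane which shows that certain levels of alignment, once reached, are never lost. Below the first such level the trajectories are ordered, and this yields a threshold. For long times we use $1/a$ as the small parameter. The resulting estimates are stable enough to be carried out on the discrete recursion and on a continuum of neurons.

\textbf{Results and implications.}
The Hermite coefficients of the link and the activation determine an integer $q\ge3$ and a number $K$. Unlearning is possible if and only if $K>0$. In the unlearning phase, after $t\gg m$ steps of SGD with learning rate $\gamma$ and width $m\gg1$,
\begin{equation}\label{eq:intro}
a^q\sim\frac{Km}{\kappa}\bigl(1-e^{-q\kappa\gamma t/m^2}\bigr),\qquad R\sim\frac{\beta}{a},
\end{equation}
with explicit constants $\beta,\kappa>0$. Thus the power law holds for $m\ll t\ll m^2$ and then stops. The remaining alignment is larger for narrower networks, larger learning rates and smaller batches.

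\textbf{Key novelty.}
Relative to Theorems 2 and 3 of \citet{imai2026}, we obtain the following.
\begin{itemize}
\item \emph{A complete dichotomy without the ansatz.} Theorems \ref{thm:main} and \ref{thm:scaling} classify every positive initial weight, for every ratio of learning rates, and give the constant in the scaling law.
\item \emph{Finite width and all iterations.} Theorem \ref{thm:sgd} proves \eqref{eq:intro} with a relative error that vanishes uniformly in time.
\item \emph{Unequal second-layer weights.} Theorem \ref{thm:mf} shows that the neurons synchronize and obey the same scaling law.
\end{itemize}

\subsection{Notation}
We write $x_+=\max\{x,0\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\plim$ for a limit in probability. The relation $x\sim y$ means $x/y\to1$, and $x\asymp y$ means that $x/y$ lies between two positive constants. The letters $c,C$ denote positive constants that may change between lines.

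\section{Setup}

\subsection{Online supervised learning}
We use the model of \citet{imai2026}. The data and the student network are
\[
y=\sigma_\star\bigl(\bm w_\star^\top\bm x/\sqrt d\bigr)+\varepsilon,\qquad
f(\bm x;\bm a,\bm W)=\frac1m\sum_{i=1}^m a_i\,\sigma\bigl(\bm w_i^\top\bm x/\sqrt d\bigr),
\]
where $\bm w_\star,\bm x\sim\mN(0,I_d)$ and $\varepsilon\sim\mN(0,\sigma_\varepsilon^2)$ are independent and $\sigma_\varepsilon>0$. Let $\mathcal L_t$ be half the mean squared error on a fresh batch of $n$ samples. One step of SGD is
\[
\tilde{\bm w}_i=\bm w_i^t-\gamma d\,\nabla_{\bm w_i}\mathcal L_t,\qquad
\bm w_i^{t+1}=\sqrt d\,\tilde{\bm w}_i/|\tilde{\bm w}_i|,\qquad
\bm a^{t+1}=\bm a^t-\rho\gamma\nabla_{\bm a}\mathcal L_t .
\]
The learning rate $\gamma>0$ and the ratio $\rho>0$ are fixed and arbitrary. The algorithm of \citet{imai2026}, and formula \eqref{eq:intro}, correspond to $\rho=1$.

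\subsection{Conditions}
The next three assumptions are in force throughout, except that Section \ref{sec:mf} allows unequal $a_i^0$.

\begin{assumption}[Batch size]
$n,d\to\infty$ with $n/d\to\delta\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Link and activation]\label{ass:reg}
The functions $\sigma_\star,\sigma_\star',\sigma,\sigma',\sigma''$ exist and grow at most polynomially. In terms of the monic Hermite polynomials, $\sigma_\star=\sum_{k\ge1}c_{\star,k}H_k$ and $\sigma=\sum_{k\ge1}c_kH_k$, with $c_{\star,1}c_1>0$.
\end{assumption}

\begin{assumption}[Initialization]
The vectors $\bm w_i^0\sim\mN(0,I_d)$ are drawn independently, and $a_i^0=\bar a>0$ for all $i$.
\end{assumption}

Put $s_k=k!\,c_{\star,k}c_k$, $u_k=k!\,c_k^2$, $\beta=s_1/u_1=c_{\star,1}/c_1$, and
\[
S(z)=\sum_{k\ge1}s_kz^k,\qquad U(z)=\sum_{k\ge1}u_kz^k,\qquad T(z)=U(z^2).
\]
Assumption \ref{ass:reg} gives $\sum k|s_k|<\infty$ and $\sum k^2u_k<\infty$. Hence $S\in C^1[-1,1]$ and $U\in C^2[-1,1]$, and both are analytic on $(-1,1)$.

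\section{Preparation: Reduction to macroscopic dynamics}\label{sec:prep}

\subsection{Recursion at finite width}
For fixed $m\ge2$ and $t$, and for $i\ne j$, let
\[
R^m(t)=\plim_{n,d\to\infty}\frac{\bm w_\star^\top\bm w_i^t}{d},\qquad
Q^m(t)=\plim_{n,d\to\infty}\frac{(\bm w_i^t)^\top\bm w_j^t}{d},\qquad
a^m(t)=\plim_{n,d\to\infty}a_i^t .
\]
\citet[Proposition 4]{imai2026} give a recursion for these variables up to a remainder $O(m^{-2})$. That remainder decides the long-time behavior, so we need the exact form.

Write $(R,Q,a)$ for the current state, mark the next state by $+$, and set $\eta=\gamma/m$. Let $z_\star,z_1,\dots,z_m$ be jointly Gaussian standard variables, independent of $\varepsilon$, with $\Ep z_\star z_i=R$ and $\Ep z_iz_j=Q$. Define
\begin{gather*}
V=\tfrac1m+\tfrac{m-1}mQ-R^2,\qquad \bar U=\tfrac1mU(1)+\tfrac{m-1}mU(Q),\\
D=aU'(Q),\qquad B=S'(R)-DR,\qquad
e=\sigma_\star(z_\star)+\varepsilon-\tfrac am\textstyle\sum_j\sigma(z_j),\\
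N_1=\delta^{-1}\Ep[e^2\sigma'(z_1)^2],\qquad
N=\delta^{-1}\Ep\bigl[e^2\bigl(\tfrac1m\textstyle\sum_j\sigma'(z_j)\bigr)^2\bigr],\\
\lambda=\Ep[e\,\sigma''(z_1)]-\tfrac am\bigl(U'(1)-U'(Q)\bigr),\qquad \ell=1+\eta a\lambda .
\end{gather*}

\begin{proposition}[Exact recursion]\label{prop:rec}
The limits above exist and do not depend on $i\neq j$. They satisfy $V\ge0$, start from $(R,V,a)=(0,1/m,\bar a)$, and obey
\begin{equation}\label{eq:rec}
R^+=\frac{\ell R+\eta aB}{\sqrt Z},\quad
V^+=\frac{(\ell-\eta aD)^2V+\eta^2a^2N}{Z},\quad
a^+=a+\rho\eta\bigl(S(R)-a\bar U\bigr),
\end{equation}
where $Z=\ell^2+2\ell\eta a(BR-DV)+\eta^2a^2(B^2+D^2V+N_1)>0$.
\end{proposition}

The proof is in Appendix \ref{app:rec}.

\subsection{ODE with infinite-width limit}
Let $F(R,a)=S'(R)-\frac12aT'(R)$. In the time $\tau=\eta t$, the ODE of \citet{imai2026} is
\begin{equation}\label{eq:ode}
\dot R=a(1-R^2)F(R,a),\qquad \dot a=\rho\bigl(S(R)-aT(R)\bigr),\qquad (R_0,a_0)=(0,\bar a).
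\end{equation}
Since $\dot R_0=\bar as_1>0$, some alignment is always acquired at first.

\begin{definition}
A solution of \eqref{eq:ode} shows \emph{feature unlearning} if $R_\tau\to0$, and \emph{feature learning} if $R_\tau$ has a positive limit.
\end{definition}

\subsection{Nullclines and the known condition}
We keep the functions $h$ and $\alpha$ of \citet{imai2026} and add two more:
\begin{gather*}
h=\frac{2S'}{T'},\qquad G=\frac ST,\qquad \psi(R)=\frac{4T(R)}{(1-R^2)T'(R)},\\
\alpha(R)=S(R)T'(R)-2S'(R)T(R)=2\sum_{j,k\ge1}(k-j)s_ju_kR^{j+2k-1}.
\end{gather*}
If $\alpha\not\equiv0$, let $\alpha_qR^q$ be its first nonzero term, so that $q\ge3$. Let $R_\alpha$ be its first zero in $(0,1)$, with $R_\alpha=1$ if there is none, and put
\[
K=\frac{\alpha_q\beta^{q-1}}{2u_1}.
\]
If $\alpha\equiv0$, put $K=0$. The following is Assumption 6 of \citet{imai2026}, except that we allow $k_0=\infty$. We use it only in Theorem \ref{thm:mf}.

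\begin{assumption}[Leading degrees]\label{ass:deg}
Let $k_0=\inf\{k\ge2:s_k\ne0\}$ and $k_1=\inf\{k\ge2:u_k\ne0\}<\infty$. Either $k_0+1>2k_1$, or else $k_0+1<2k_1$ and $s_{k_0}<0$.
\end{assumption}

In these two cases we have, respectively,
\begin{equation}\label{eq:K}
(q,K)=\bigl(2k_1,\ (k_1-1)u_{k_1}\beta^{2k_1}\bigr),\qquad
(q,K)=\bigl(k_0+1,\ (k_0-1)|s_{k_0}|\beta^{k_0}\bigr).
\end{equation}
Up to a linear change of time, the singularly perturbed system of \citet{imai2026} is \eqref{eq:ode} with $\rho\to0$. They prove that this limit unlearns, with $a$ growing as the $1/q$-th power of slow time. They assume Assumption \ref{ass:deg} with $k_0<\infty$, and that $\bar a=h(R)$ for some $R$ below the first positive zeros of both $\alpha$ and $h'$.

\section{Feature unlearning as a threshold phenomenon}\label{sec:ode}

\subsection{Condition of feature unlearning}

\begin{theorem}[Dichotomy]\label{thm:main}
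For every $\rho>0$ there is $a_c\in[0,\infty]$ such that the solution of \eqref{eq:ode} behaves as follows.
\begin{itemize}
\item[(i)] If $\bar a>a_c$, feature unlearning occurs. The weight $a_\tau$ increases strictly to $\infty$. The alignment $R_\tau$ increases strictly to a maximum below $R_\alpha$ and then decreases strictly to $0$. Moreover $a_\tau R_\tau\to\beta$.
\item[(ii)] If $\bar a\le a_c$, feature learning occurs, and $(R_\tau,a_\tau)$ has a finite limit $(R_\infty,a_\infty)$.
\item[(iii)] We have $a_c<\infty$ if and only if $K>0$.
\end{itemize}
If $K>0$, then $R_\infty\ge R_\alpha$ in (ii), and
\begin{equation}\label{eq:upper}
a_c^2\le\Bigl(h(R)_+^2-\rho\int_0^R\psi\Bigr)_+\qquad\text{for all }0<R<R_\alpha .
\end{equation}
In particular $a_c=0$ if $R_\alpha=1$. If $K>0$, $R_\alpha<1$ and $h_0=\min_{(0,R_\alpha]}h$, then also
\begin{equation}\label{eq:lower}
a_c^2\ge b^2-\rho\int_0^{R_\alpha}\psi\,\frac{G-b}{h-b}\qquad\text{for all }0<b<h_0 ,
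\end{equation}
so that $a_c\to(h_0)_+$ as $\rho\to0$.
\end{theorem}

The hypotheses of \citet{imai2026} imply $K>0$ by \eqref{eq:K}, and $\bar a>a_c$ by \eqref{eq:upper}. Their conclusion therefore holds for the actual ODE, and their condition on $h'$ can be dropped. The theorem also exhibits a gap: when $K>0$, the final alignment is either $0$ or at least $R_\alpha$.

\subsection{Scaling law of feature unlearning}

\begin{theorem}[Scaling law]\label{thm:scaling}
If $\bar a>a_c$, then as $\tau\to\infty$,
\[
a_\tau\sim(qK\rho\tau)^{1/q},\qquad R_\tau\sim\beta(qK\rho\tau)^{-1/q},\qquad F(R_\tau,a_\tau)=o(a_\tau^{2-q}).
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:ode}.

\section{Beyond infinite width and symmetric initialization}

\subsection{Saturation at finite width}
Define
\[
\mE=\sigma_\varepsilon^2+\sum_{k\ge2}k!\,c_{\star,k}^2,\qquad
\kappa=\sum_{k\ge2}k!\,c_k^2+\frac{\gamma c_1^2\mE}{2\delta}.
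\]
Here $\mE$ is the mean squared error of the best linear predictor. We also define the clock
\[
\theta_m(t)=\frac{m}{q\rho\kappa}\bigl(1-e^{-q\rho\kappa\gamma t/m^2}\bigr).
\]
It agrees with $\gamma t/m$ to leading order for $t\ll m^2$, but it is bounded in $t$.

\begin{theorem}[SGD at all iterations]\label{thm:sgd}\leavevmode
\begin{itemize}
\item[(i)] If $\bar a>a_c$, then
\begin{equation}\label{eq:uniform}
\lim_{m\to\infty}\ \sup_{t\ge1}\left(\Bigl|\frac{R^m(t)}{R_{\theta_m(t)}}-1\Bigr|+\Bigl|\frac{a^m(t)}{a_{\theta_m(t)}}-1\Bigr|\right)=0 .
\end{equation}
In particular, both $\liminf_{t\to\infty}R^m(t)$ and $\limsup_{t\to\infty}R^m(t)$ are asymptotic to
\[
\beta\Bigl(\frac{\kappa}{Km}\Bigr)^{1/q}\qquad\text{as }m\to\infty .
\]
\item[(ii)] Suppose that $K<0$, or that $K>0$, $\bar a<a_c$ and $\alpha$ changes sign at $R_\alpha$. Then there are $r,C>0$ such that $R^m(t)\ge r$ for all large $m$ and all $t\ge Cm$.
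\end{itemize}
\end{theorem}

Hence, apart from degenerate cases, the threshold of the ODE is also the threshold of SGD in wide networks. The proof, in Appendix \ref{app:sgd}, shows that finite width acts on the second layer as a weight decay of strength $\kappa/m$. The first term of $\kappa$ comes from the nonlinear parts of the $m$ neurons, which do not average out completely. The second comes from gradient noise. The two effects have the same order in $m$.

\subsection{Unequal second-layer weights}\label{sec:mf}
Let the initial weights have a law $\pi$ with compact support in $(0,\infty)$. Label each neuron by its initial weight $\xi$, and write $\av{\cdot}$ for the average over $\pi$. The infinite-width dynamics of \citet{berthier2024} is
\begin{equation}\label{eq:mf}
\dot R(\xi)=a(\xi)\bigl(1-R(\xi)^2\bigr)\phi'(R(\xi)),\qquad
\dot a(\xi)=\rho\,\phi(R(\xi)),
\end{equation}
where $\phi(z)=\sum_{k\ge1}(s_k-u_k\av{aR^k})z^k$, $R_0(\xi)=0$ and $a_0(\xi)=\xi$. We take \eqref{eq:mf} as the model in this subsection. For a point mass it reduces to \eqref{eq:ode}.

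\begin{theorem}[Unlearning without symmetry]\label{thm:mf}
Under Assumption \ref{ass:deg}, the solution of \eqref{eq:mf} is global and satisfies
\begin{equation}\label{eq:mflaw}
a_\tau(\xi)\sim(qK\rho\tau)^{1/q},\qquad R_\tau(\xi)\sim\beta(qK\rho\tau)^{-1/q},
\end{equation}
uniformly over $\xi\in\operatorname{supp}\pi$, in each of the following cases.
\begin{itemize}
\item[(i)] $\operatorname{supp}\pi\subset[\bar a,\Lambda\bar a]$, where $\Lambda\ge1$ is arbitrary and $\bar a$ exceeds a constant depending only on $\Lambda,\rho,\sigma,\sigma_\star$.
\item[(ii)] $\operatorname{supp}\pi$ lies in a sufficiently small neighborhood of a given $\bar a>a_c$.
\end{itemize}
\end{theorem}

In case (i) the neurons first acquire alignments that differ by a factor of up to about $\Lambda$, and they synchronize afterwards. The proof is in Appendix \ref{app:mf}.

\section{Examples}

Let $\sigma=H_1+H_2+H_3$. For $\sigma_\star=H_1+bH_3$ we find
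\[
\alpha(R)=4(1-6b)R^4+24(1-b)R^6 .
\]
No member of this family is covered by the theorems of \citet{imai2026}, since $k_0+1=2k_1$ for $b\neq0$ and $k_0=\infty$ for $b=0$. By Theorem \ref{thm:main}, every $\bar a>0$ unlearns if $b\le1/6$, and every $\bar a>0$ learns if $b>1/6$. The alignment decays like $\tau^{-1/4}$ for $b<1/6$ and like $\tau^{-1/6}$ for $b=1/6$. At width $m$ it stops at order $m^{-1/4}$ and $m^{-1/6}$, respectively.

For $\sigma_\star=H_1-H_2+H_3$ we find $\alpha(R)=4R^3(1-5R-6R^4)$. Here $0.198<R_\alpha<0.2$, $h>0$ and $h(0.198)<4$. So $a_c<4$ for every $\rho$, and $a_c>0$ for small $\rho$. \citet{imai2026} simulate this case with $\rho=1$ and $\bar a=5$. For that trajectory, Theorem \ref{thm:scaling} gives $a_\tau\sim(6\tau)^{1/3}$.

\section{Conclusion}

Feature unlearning in this model requires no assumed separation of time scales. It is decided by the sign of $K$ and one threshold, and at finite width it ends at an explicit positive alignment.

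Some questions remain. Theorem \ref{thm:sgd} takes $n,d\to\infty$ first and gives no rate in $d$. It does not cover $\bar a=a_c$ or $\alpha\equiv0$, nor $\bar a<a_c$ when $R_\alpha$ is a zero of even order. Theorem \ref{thm:mf} is a sufficient condition at infinite width, and it does not treat weights of both signs.

\appendix

\section{Related works}

\subsection{Feature unlearning and time scales}
\citet{montanari2025} describe unlearning as part of overfitting on a fixed sample. The online model, the ODE \eqref{eq:ode}, the slow equation $\dot a\propto\alpha/T'$ and the two exponents in \eqref{eq:K} are due to \citet{imai2026}. They also computed that the eigenvalues of the Jacobian separate along $a=h(R)$ as $R\to0$, which suggested our use of $1/a$ as a small parameter. \citet{berthier2024} studied \eqref{eq:mf} when the second layer is the faster one. \citet{gerbelot2026} proved the first stages of the scenario proposed there, for positive Hermite coefficients.

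\subsection{Order parameters and long-time approximation}
Closed equations for overlaps in online learning go back to \citet{saad1995}. See \citet{arnaboldi2023} for their relation to the mean-field limit and \citet{arnaboldi2024} for large batches. Proposition \ref{prop:rec} is a computation of this standard kind, and its ingredients appear in Appendix B of \citet{imai2026}. \citet{glasgow2026} compare finite and infinite width uniformly in time when the square root of the excess loss is integrable. Unlearning trajectories violate that condition, because it would keep $a_\tau$ bounded.

\subsection{Divergent training trajectories}
\citet{kranz2025} prove, for a broad class of networks, that gradient flow either converges or diverges to infinity. \citet{martinelli2025} study channels along which output weights of opposite signs diverge, and observe that gradient descent halts in them at the edge of stability. The saturation in Theorem \ref{thm:sgd} happens before that edge: the product of step size and curvature is of order $\eta a^2=O(m^{2/q-1})$.

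\section{Proof of Proposition \ref{prop:rec}}\label{app:rec}

Put $\bm v_i=\bm w_i^t/\sqrt d$ and $\bm v_\star=\bm w_\star/\sqrt d$. Assume inductively that their Gram matrix and $\bm a^t$ converge in probability to the symmetric state $(R,Q,a)$ with unit diagonal. This holds at $t=0$ with $R=Q=0$. If $e_s$ is the residual on sample $s$, then
\[
\tilde{\bm w}_i/\sqrt d=\bm v_i+\eta a_i^t\bm g_i,\qquad \bm g_i=\frac1n\sum_{s=1}^ne_s\sigma'(\bm v_i^\top\bm x_s)\bm x_s .
\]
Condition on the past, and choose an $(m+1)$-dimensional subspace $E$ containing $\bm v_\star,\bm v_1,\dots,\bm v_m$. Choose orthonormal coordinates on $E$ in which these vectors are the columns of the square root of their Gram matrix. By dominated convergence, the means and second moments of the summands below, restricted to $E$, are continuous in the Gram matrix and in $\bm a^t$. We may therefore evaluate them at the limiting state.

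By Chebyshev's inequality, the $E$-component of $\bm g_i$ converges to $\Ep[e\sigma'(z_i)\bm x]$. Write $\frac1m\sum_j\bm v_j=R\bm v_\star+\bm v_\perp$. At the limiting state, $\bm v_\perp$ is orthogonal to $\bm v_\star$ and $|\bm v_\perp|^2=\bm v_i^\top\bm v_\perp=V$. In particular $V\geq0$. The Hermite expansions give $\Ep[\sigma_\star'(z_\star)\sigma'(z_i)]=S'(R)$ and $\Ep[\sigma'(z_i)\sigma'(z_j)]=U'(\Ep z_iz_j)$. Gaussian integration by parts then yields
\[
\Ep[e\sigma'(z_i)\bm x]=B\bm v_\star-D\bm v_\perp+\lambda\bm v_i .
\]
Let $\bm n_i$ be the $E^\perp$-component of $\bm g_i$. Condition also on the label noise and the $E$-components of the batch. The $d-m-1$ coordinates of $(\bm n_i)_{i\le m}$ are then independent centered Gaussian vectors, with covariance $n^{-2}\sum_se_s^2\sigma'(\bm v_i^\top\bm x_s)\sigma'(\bm v_j^\top\bm x_s)$. Hence $\bm n_i^\top\bm n_j\to\delta^{-1}\Ep[e^2\sigma'(z_i)\sigma'(z_j)]$ in probability. Up to an error of vanishing norm,
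\[
\tilde{\bm w}_i/\sqrt d=\ell\bm v_i+\eta a(B\bm v_\star-D\bm v_\perp+\bm n_i).
\]
The limiting Gram matrix of these vectors is again symmetric. Their squared norm tends to $Z$, and their overlap with $\bm v_\star$ tends to $\ell R+\eta aB$. The part of their average orthogonal to $\bm v_\star$ has squared norm tending to $(\ell-\eta aD)^2V+\eta^2a^2N$. We have $Z\ge\eta^2a^2N_1>0$ if $a\ne0$, and $Z=1$ if $a=0$. Normalizing gives the first two formulas in \eqref{eq:rec}. The third follows from the law of large numbers and $\Ep[e\sigma(z_i)]=S(R)-a\bar U$. \qed

\section{Proof of Section \ref{sec:ode}}\label{app:ode}

\subsection{A barrier}
Since $|\dot a|\le C(1+|a|)$ and $|\dot R|\le C(1+a^2)(1-R^2)$, the solution of \eqref{eq:ode} is global and has $|R_\tau|<1$. For $R>0$ we have
\begin{gather}
\dot R=\tfrac12a(1-R^2)T'\,(h-a),\qquad \dot a=\rho T\,(G-a),\label{eq:null}\\
G-h=\frac{\alpha}{TT'},\qquad G'=\frac{T'}{2T}(h-2G).\label{eq:Gh}
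\end{gather}
Both $h(R)$ and $G(R)$ are asymptotic to $\beta/R$ as $R\downarrow0$. At a point with $0<R<1$ and $a=h(R)$,
\begin{equation}\label{eq:ddR}
\ddot R=-\tfrac12a(1-R^2)T'(R)\,\dot a .
\end{equation}

Let $R_S$ be the first zero of $S'$ in $(0,1)$, or $1$ if there is none. Then $G>0$ on $(0,R_S]$. The vector field points into the region $\{0<R<R_S,\ a>0\}$ along $R=0$, along $a=0$, and along $R=R_S$ if $R_S<1$. The only exception is the origin, which is an equilibrium. Hence $0<R_\tau<R_S$ and $a_\tau>0$ for all $\tau>0$.

\begin{lemma}[No return]\label{lem:trap}
Let $r\in(0,R_S)$ satisfy $\alpha(r)\le0$, and let $G(r)\le b\le h(r)$. Define $\Gamma\in C^1[r,1]$ by
\[
\Gamma'=\frac{T'}{2T}(h-\Gamma)_+,\qquad\Gamma(r)=b .
\]
Then $\Gamma>G$ on $(r,1]$, and on the graph $a=\Gamma(R)$ we have
\begin{equation}\label{eq:inward}
\dot a-\Gamma'(R)\dot R\le\rho T\,(G-\Gamma).
\end{equation}
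If the solution of \eqref{eq:ode} reaches $R=r$, it converges to a finite point with $R_\infty\ge r$.
\end{lemma}

\begin{proof}
We have $\Gamma\ge b>0$ and
\[
(T\Gamma-S)'=T'\Gamma+\tfrac12T'(h-\Gamma)_+-\tfrac12T'h\ge\tfrac12T'\Gamma>0 .
\]
Thus $\Gamma>G$ on $(r,1]$. On the graph, $\Gamma'>0$ forces $h>a$, so $\Gamma'\dot R\ge0$. This gives \eqref{eq:inward}.

Now take $b=h(r)$. When $R$ first equals $r$ we have $\dot R\ge0$, so $a\le h(r)$. The solution then lies in $\{R\ge r,\ 0<a\le\Gamma(R)\}$. It cannot leave through the left side, where $\dot R>0$, or through the top, by \eqref{eq:inward}. The corner $(r,h(r))$ is an equilibrium if $\alpha(r)=0$. Otherwise $\dot a<0$, $\dot R=0$ and $\ddot R>0$ there by \eqref{eq:ddR}, so the solution moves to the interior. Hence it stays in this bounded set.

The function $L=\frac12a^2T-aS$ satisfies $-\dot L=(1-R^2)a^2F^2+\rho(S-aT)^2$. The right side is integrable and uniformly continuous in time, so it tends to $0$. Every limit point therefore has $a=G(R)>0$, and either $R=1$ or $\alpha(R)=0$. If $\alpha\not\equiv0$, there are countably many such points, and the connected limit set is a single point. If $\alpha\equiv0$, the curve $a=G=h$ consists of equilibria. The solution stays below it, so both coordinates increase and converge.
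\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
If $K\le0$, then $\alpha(r)\le0$ for all small $r>0$. Every solution reaches such an $r$, so Lemma \ref{lem:trap} gives the theorem with $a_c=\infty$.

Let $K>0$, so that $G>h$ on $(0,R_\alpha)$. Let $\tau_\alpha\le\infty$ be the first time at which $R_\tau=R_\alpha$.

\textbf{Monotonicity.}
We claim that $\dot a>0$ on $(0,\tau_\alpha)$. For small $\tau>0$ we have $G(R_\tau)-a_\tau>0$. At a first zero of this difference we would have $\dot a=0$, $\dot R<0$ and $G'<0$, by \eqref{eq:null} and \eqref{eq:Gh}. The difference would have a positive derivative there, which is impossible.

By \eqref{eq:ddR}, $\ddot R<0$ at every zero of $\dot R$ in $(0,\tau_\alpha)$. So there is at most one such zero. We say that $\bar a$ \emph{turns} if there is one.

\textbf{Solutions that turn.}
After the turn $R$ decreases strictly. Thus $\tau_\alpha=\infty$, and $h(R)<a<G(R)$ from then on. If $R$ had a positive limit, $a$ would be bounded and the solution would converge to an equilibrium with $0<R<R_\alpha$ and $a>0$. There is none. Hence $R\to0$, and $h(R)<a<G(R)$ gives $aR\to\beta$. This is the behavior in (i).

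\textbf{Solutions that do not turn.}
As long as $\dot R>0$ and $R<R_\alpha$, any solution is a graph $a=A(R)<h(R)$ with
\begin{equation}\label{eq:graph}
(A^2)'=\rho\psi\,\frac{G-A}{h-A}=\rho\psi\Bigl(1+\frac{G-h}{h-A}\Bigr),\qquad A(0)=\bar a .
\end{equation}
Suppose that $\bar a$ does not turn. Then $R$ increases to $R_\alpha$ as $\tau\uparrow\tau_\alpha$, again because there is no equilibrium before it. By \eqref{eq:graph},
\begin{equation}\label{eq:necessary}
\bar a^2+\rho\int_0^R\psi\le A(R)^2<h(R)_+^2\qquad(0<R<R_\alpha).
\end{equation}
Since $\int_0^1\psi=\infty$ and $h(1)$ is finite, this forces $R_\alpha<1$. If $\tau_\alpha=\infty$, the solution converges monotonically to a finite point with $R_\infty=R_\alpha$. Otherwise Lemma \ref{lem:trap} applies with $r=R_\alpha$. This is the behavior in (ii).

\textbf{The threshold.}
The right side of \eqref{eq:graph} increases with $A$. Therefore, for $\bar a_1<\bar a_2$,
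\begin{equation}\label{eq:order}
A_2(R)^2-A_1(R)^2\ge\bar a_2^2-\bar a_1^2
\end{equation}
wherever both graphs are defined. If $\bar a_2$ does not turn, then $A_1$ cannot reach $h$ before $R_\alpha$, so $\bar a_1$ does not turn. The set of values that turn is open, by continuous dependence. By \eqref{eq:necessary} it contains all large values. It is therefore an interval $(a_c,\infty)$ with $a_c<\infty$, and \eqref{eq:necessary} gives \eqref{eq:upper}.

Finally, suppose that $\bar a^2$ is at most the right side of \eqref{eq:lower}. While $A\le b$, we have $(A^2)'\le\rho\psi(G-b)/(h-b)$. So $A<b<h$ before $R_\alpha$, and $\bar a$ does not turn. This proves \eqref{eq:lower}. \qed

\subsection{Proof of Theorem \ref{thm:scaling}}
We use the identity
\begin{equation}\label{eq:split}
S-aT=\frac{\alpha}{T'}+\frac{2T}{T'}F .
\end{equation}
Since $aR\to\beta$, we have $\alpha/T'=(K+o(1))a^{1-q}$ and $2T/T'\sim\beta/a$. After the turn $F<0$, so $0<\dot a\le Ca^{1-q}$. The variable $Y=a^{q-2}F$ therefore satisfies
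\begin{align*}
\dot Y&=\Bigl\{\bigl(S''-\tfrac12aT''\bigr)a(1-R^2)+(q-2)\frac{\dot a}a\Bigr\}Y-\tfrac12a^{q-2}T'\dot a\\
&=-(u_1+o(1))a^2Y+O(a^{-2}).
\end{align*}
Hence $Y\to0$. Now \eqref{eq:split} gives $\frac{d}{d\tau}a^q\to qK\rho$, and the theorem follows. \qed

\section{Proof of Theorem \ref{thm:sgd}}\label{app:sgd}

When $\ell>0$, put $\hat\eta=\eta/\ell$ and rewrite \eqref{eq:rec} as
\begin{equation}\label{eq:rec2}
\begin{gathered}
R^+=(R+\hat\eta aB)\hat Z^{-1/2},\qquad V^+=\bigl\{(1-\hat\eta aD)^2V+\hat\eta^2a^2N\bigr\}\hat Z^{-1},\\
\hat Z=1+2\hat\eta a(BR-DV)+\hat\eta^2a^2(B^2+D^2V+N_1).
\end{gathered}
\end{equation}
From the definitions, $0\le R^2+V\le1$ and
\begin{equation}\label{eq:QB}
Q=R^2+V+O(1/m),\qquad B-F=aR\bigl(U'(R^2)-U'(Q)\bigr).
\end{equation}

\subsection{Bounded weights}
Let $\bm b(R,a)$ be the vector field of \eqref{eq:ode}.

\begin{lemma}\label{lem:bounded}
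Uniformly over states with $a$ in a bounded set, as $m\to\infty$,
\begin{equation}\label{eq:euler}
\begin{aligned}
(R^+,a^+)&=(R,a)+\eta\,\bm b(R,a)+O(\eta V+\eta^2),\\
V^+&\le\bigl(1-2\eta aRS'(R)\bigr)V+O(\eta^2).
\end{aligned}
\end{equation}
For each $\tau_0$ there is $C$ such that, for large $m$ and $\eta t\le\tau_0$,
\begin{equation}\label{eq:finite}
V\le C/m,\qquad |R^m(t)-R_{\eta t}|+|a^m(t)-a_{\eta t}|\le C\eta^2t .
\end{equation}
\end{lemma}

\begin{proof}
By Minkowski's and H\"older's inequalities, $\lambda,N,N_1$ are bounded uniformly in $m$. So are $B$ and $D$. Expanding \eqref{eq:rec2} gives
\begin{align*}
R^+&=R+\eta a\{B(1-R^2)+DRV\}+O(\eta^2),\\
V^+&=V-2\eta a\{RS'(R)+D(1-R^2-V)\}V+O(\eta^2).
\end{align*}
By \eqref{eq:QB}, $B-F$ and $\bar U-T(R)$ are $O(V+\eta)$, and $aD=a^2U'(R^2+V)+O(\eta)\ge-C\eta$. This proves \eqref{eq:euler}.

Fix a compact neighborhood, inside $(-1,1)\times\R$, of the ODE trajectory on $[0,\tau_0]$. While the iterates stay in it, $V^+\le(1+C\eta)V+C\eta^2$, so $V\le C/m$. They then form an Euler scheme with local error $O(\eta^2)$ for a Lipschitz field. The discrete Gronwall inequality gives \eqref{eq:finite}, and shows that they do not leave the neighborhood.
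\end{proof}

\subsection{Large weights}
Let $K>0$. Put $\nu=\gamma\mE/(2\delta)$ and $\bar u=\sum_{k\ge2}u_k$, so that $\kappa=\bar u+u_1\nu$. We use the variables
\[
X=a^q/m,\qquad Y=a^{q-2}F(R,a),\qquad J=mV,\qquad \omega=\eta a^2,
\]
and the region
\[
\mC=\bigl\{a\ge A_0,\ \ X\le2K/\kappa,\ \ 0<aR\le2\beta,\ \ |Y|\le1,\ \ J\le\log m\bigr\}.
\]
In the next lemma and its applications, $o(1)$ tends to $0$ uniformly over $\mC$ as $\min\{A_0,m\}\to\infty$.

\begin{lemma}[One step]\label{lem:step}
On $\mC$ we have $\omega=o(1)$, $aR=\beta+o(1)$, $a^+R^+=\beta+o(1)$, $a^+/a=1+o(1)$, and
\begin{align}
Y^+&=(1-u_1\omega)Y+o(\omega),\label{eq:Y}\\
J^+&=(1-\vartheta)J+\vartheta(\nu+o(1)),\qquad\text{where }\vartheta=(2u_1+o(1))\omega,\label{eq:J}\\
X^+&=X+\frac{q\rho\eta}{m}\bigl\{K+\beta Y-(\bar u+u_1J)X+o(1+J)\bigr\}.\label{eq:X}
\end{align}
\end{lemma}

\begin{proof}
Since $a^{q-1}\le Cm^{1-1/q}$ and $V\le m^{-1}\log m$, we have
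\begin{equation}\label{eq:small}
a^{q-1}(V+1/m)=o(1).
\end{equation}
As $q\ge3$, both $\omega$ and $a^2V$ are $o(1)$. From $F=s_1-u_1aR+O(1/a)$ and $|Y|\le1$ we get $aR=\beta+o(1)$. By \eqref{eq:QB} and \eqref{eq:small},
\[
Q=o(1),\qquad D=(u_1+o(1))a,\qquad B=a^{2-q}(Y+o(1)).
\]
The linear term of $U$ contributes exactly $u_1V$ to $\bar U-T(R)$. The rest of $U$ vanishes to second order at $0$ and equals $\bar u$ at $1$. Therefore
\begin{equation}\label{eq:Ubar}
m\bigl(\bar U-T(R)\bigr)=\bar u+u_1J+o(1+J).
\end{equation}

\textbf{About the noise.}
We need moment bounds on $e$ although $a$ is large. For a standard Gaussian vector, a $C^1$ function $\varphi$ with polynomially bounded gradient, and $1\le p<\infty$, the inequality of \citet[Theorem 2.2]{pisier1986} gives $\|\varphi-\Ep\varphi\|_p\le C_p\|\,|\nabla\varphi|\,\|_p$. The constant does not depend on the dimension.

Represent $z_j=\bm v_j^\top\bm x$ with unit vectors, and take the centered function $\varphi=\frac am\sum_j\sigma(z_j)$. The Gram matrix of the $\bm v_j$ has eigenvalues $m(R^2+V)$ and $1-Q\le2$. Thus
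\[
|\nabla\varphi|^2\le a^2\Bigl(R^2+V+\frac2m\Bigr)\frac1m\sum_j\sigma'(z_j)^2\le\frac Cm\sum_j\sigma'(z_j)^2 .
\]
Hence $\|e\|_8\le C$, the quantities $\lambda,N,N_1$ are bounded, and $\hat\eta=(1+o(1))\eta$. Next,
\[
\Ep e^2=\sigma_\varepsilon^2+\Ep\sigma_\star(z_\star)^2-2aS(R)+a^2\bar U=\mE+o(1),
\]
because $aS(R)$ and $a^2\bar U$ both equal $c_{\star,1}^2+o(1)$. The average $\Sigma=\frac1m\sum_j\sigma'(z_j)$ has mean $c_1$ and second moment $\frac1mU'(1)+\frac{m-1}mU'(Q)=c_1^2+o(1)$. So
\[
\bigl|\Ep[e^2(\Sigma^2-c_1^2)]\bigr|\le\|e\|_8^2\,\|\Sigma+c_1\|_4\,\|\Sigma-c_1\|_2=o(1).
\]
We conclude that $\gamma N=2u_1\nu+o(1)$.

\textbf{About $J$ and $X$.}
By the bounds above and \eqref{eq:small},
\[
\hat Z-1=O\bigl(\omega(a^{-q}+V+\eta)\bigr)=o(\omega a^{2-q}).
\]
Put $\vartheta=1-(1-\hat\eta aD)^2/\hat Z$. Then $\vartheta=(2u_1+o(1))\omega$, and $m\hat\eta^2a^2N/\hat Z=(2u_1\nu+o(1))\omega$. This gives \eqref{eq:J}. By \eqref{eq:split} and \eqref{eq:Ubar},
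\[
a^+-a=\rho\eta a^{1-q}\bigl\{K+\beta Y-(\bar u+u_1J)X+o(1+J)\bigr\}.
\]
In particular $|a^+-a|/a\le C\eta(a^{-q}+V)+o(\eta a^{-q}J)$, where the last term carries the factor $X$ from \eqref{eq:Ubar} and is therefore $o(\eta V)$. Thus
\begin{equation}\label{eq:da}
|a^+-a|/a\le C\eta(a^{-q}+V)=o(\omega a^{2-q}).
\end{equation}
Equation \eqref{eq:X} follows from $(a^+)^q-a^q=(q+o(1))a^{q-1}(a^+-a)$.

\textbf{About $Y$.}
From \eqref{eq:rec2} and the estimate of $\hat Z$ we get $R^+-R=\eta a^{3-q}(Y+o(1))$. Together with \eqref{eq:da}, this gives $a^+R^+=\beta+o(1)$. On the segment from $(R,a)$ to $(R^+,a^+)$, we have $\partial_RF=-(u_1+o(1))a$ and $\partial_aF=O(1/a)$. Hence
\[
F^+-F=-\omega a^{2-q}(u_1Y+o(1)).
\]
Since $(a^+/a)^{q-2}=1+o(\omega)$, we obtain \eqref{eq:Y}.
\end{proof}

\subsection{Proof of part (i)}
On a bounded time interval, $R_\tau\ge c\tau$, $a_\tau\ge\bar a$, and $\theta_m(t)=\eta t(1+O(1/m))$. So \eqref{eq:finite} proves \eqref{eq:uniform} when the supremum is restricted to $\eta t\le\tau'$, for any fixed $\tau'$.

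Fix a small $\zeta>0$. Take $A_0\ge1$ so large that, for all large $m$, the $o(1)$ terms in Lemma \ref{lem:step} are at most $\zeta\min\{1,u_1,\beta\}/2$ in absolute value, $u_1\omega\le\vartheta\le1$.

\textbf{Entrance.}
By Theorem \ref{thm:scaling} there is $\tau_0$ such that, for $\tau\ge\tau_0$, the ODE has $a\ge2A_0$, $|aR-\beta|\le\beta/2$ and $|Y|\le\zeta/2$. Fix $\tau_1>\tau_0$ and let $t_i=\lceil\tau_i/\eta\rceil$. By \eqref{eq:finite}, for large $m$ the iterates with $t_0\le t\le t_1$ lie in $\mC$ and have $|Y|\le\zeta$. Also $J(t_0)$ is bounded by a constant that does not depend on $m$ or $\tau_1$. Since $\vartheta\ge u_1\eta$, equation \eqref{eq:J} gives
\[
|J(t_1)-\nu|\le\zeta/2+Ce^{-u_1(\tau_1-\tau_0)} .
\]
We choose $\tau_1$, independently of $m$, so that the right side is at most $\zeta$.

\textbf{Invariance.}
Consider a state in $\mC$ with $|Y|\le\zeta$ and $|J-\nu|\le\zeta$. By \eqref{eq:Y} and \eqref{eq:J}, the next state satisfies the same two bounds, and $0<a^+R^+\le2\beta$. With $\mu=q\rho\kappa\eta/m$, equation \eqref{eq:X} reads
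\begin{equation}\label{eq:linear}
X^+=(1-\mu)X+\mu\,\frac K\kappa\,(1+O(\zeta)).
\end{equation}
The implied constant does not depend on $\zeta$, $A_0$ or $m$. For small $\zeta$ and large $m$, this update preserves the interval $[A_0^q/m,\,2K/\kappa]$. So the next state is in $\mC$, and \eqref{eq:linear} holds for all $t\ge t_1$.

\textbf{Solving the recursion.}
Iterating \eqref{eq:linear} gives
\[
a^m(t)^q=(1-\mu)^{t-t_1}a^m(t_1)^q+(1+O(\zeta))\frac{mK}\kappa\bigl(1-(1-\mu)^{t-t_1}\bigr).
\]
For integers $s\ge0$ and $0\le\mu\le1$, we have $0\le e^{-\mu s}-(1-\mu)^s\le\frac12s\mu^2e^{-\mu(s-1)}\le\mu$. Hence $m|(1-\mu)^{t-t_1}-e^{-\mu t}|\le m\mu(1+t_1)$, which is bounded in $m$. So is $a^m(t_1)$. Therefore
\[
\bigl|a^m(t)^q-qK\rho\,\theta_m(t)\bigr|\le C\zeta\,\theta_m(t)+C_\zeta\qquad(t\ge t_1).
\]
Neither constant depends on $m$ or $t$, and $C$ does not depend on $\zeta$. We also have $|a^m(t)R^m(t)-\beta|\le\zeta$.

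By Theorem \ref{thm:scaling}, there is $\tau_2>\tau_1+1$, independent of $m$, such that both ratios in \eqref{eq:uniform} are $1+O(\zeta)$ whenever $\theta_m(t)\ge\tau_2$. For large $m$, all other $t$ satisfy $\eta t\le2\tau_2$, and these were treated at the start. Letting $\zeta\to0$ proves \eqref{eq:uniform}. The last assertion of (i) follows from $\theta_m(\infty)=m/(q\rho\kappa)$ and Theorem \ref{thm:scaling}. \qed

\subsection{Proof of part (ii)}
There is a positive time at which the ODE has $\dot R>0$ and $\alpha(R)<0$. If $K<0$, any small time will do. In the other case, compare $\bar a$ with $a_c$ in \eqref{eq:order}. This gives $A(R_\alpha-)<h(R_\alpha)$, so the solution crosses $R_\alpha$ with positive speed, and we take a time just after the crossing.

Let $(r,a')$ be the state at that time. Choose $b$ with $\max\{a',G(r)\}<b<h(r)$, and take $\Gamma$ from Lemma \ref{lem:trap}, extended to a $C^1$ function on $\R$. At a slightly later time $\tau_0$ we have $R_{\tau_0}>r$ and $a_{\tau_0}<b$. Choose $a_->0$ below both $a_{\tau_0}$ and $\min_{[r,R_S]}G$. If $S'>0$ on $[0,1]$, put $r_+=1$. Otherwise $h(R_S)=0$, and we choose $r_+\in(R_{\tau_0},R_S)$ with $h(r_+)<a_-$. Let
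\[
\Omega=\{r\le R\le r_+,\ \ a_-\le a\le\Gamma(R)\}.
\]
By \eqref{eq:finite}, for large $m$ the iterate $\lceil\tau_0/\eta\rceil$ lies in $\Omega$ and has $V\le C'/m$. On $\Omega$ we have $aRS'(R)\ge c$. So, after enlarging $C'$, \eqref{eq:euler} shows that a step from $\Omega$ preserves $V\le C'/m$. It also shows that the step equals $\eta\bm b+O(\eta^2)$.

Let $\chi$ be one of $r-R$, $a_--a$, $a-\Gamma(R)$ and, if $r_+<1$, $R-r_+$. The constraint $R\le1$ holds automatically. By \eqref{eq:null} and \eqref{eq:inward}, $\nabla\chi\cdot\bm b<0$ on $\Omega\cap\{\chi=0\}$. By compactness, each point of $\Omega$ has $\chi\le-c$ or $\nabla\chi\cdot\bm b\le-c$. Since $\chi^+=\chi+\eta\nabla\chi\cdot\bm b+o(\eta)$ uniformly, we get $\chi^+\le0$ for large $m$. The iterates therefore never leave $\Omega$. \qed

\section{Proof of Theorem \ref{thm:mf}}\label{app:mf}

We regard \eqref{eq:mf} as an ODE for pairs of continuous functions on $\operatorname{supp}\pi$, with the supremum norm. It is locally Lipschitz where $\max|R|<1$, with constants independent of $\pi$. In this appendix, put
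\[
A=\av a,\qquad M_k=\av{aR^k},\qquad F=\phi'(R),\qquad w=a^2(1-R^2),\qquad \bar F=\frac{\av{wF}}{\av w}.
\]
Let $\mD_\Lambda$ be the set of states with $A>0$ in which $a/A$ and $AR/\beta$ lie in $[1/\Lambda,\Lambda]$ for every neuron.

\begin{lemma}[Synchronization]\label{lem:sync}
Under Assumption \ref{ass:deg}, for each $\Lambda\ge1$ there are $A_0,\zeta_0>0$, independent of $\pi$, with the following property. If at some time the state lies in $\mD_\Lambda$ with $A\ge A_0$ and $|\bar F|\le\zeta_0$, then the solution is global and \eqref{eq:mflaw} holds uniformly in $\xi$.
\end{lemma}

\begin{proof}
Put $\Delta=A(\max R-\min R)$ and $Y=A^{q-2}|\bar F|$. Let $\partial^+$ denote the upper right derivative in time.

\textbf{Estimates.}
We work in $\mD_{2\Lambda}$ with $A\ge A_0/2$ and $A_0$ large. Constants depend only on $\Lambda,\rho,\sigma,\sigma_\star$. In this region $\Delta\le C$, $|F|\le C$, $0<M_k\le A(2\Lambda\beta/A)^k$ and $M_{k_1}\asymp A^{1-k_1}$.

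Let $z\in[\min R,\max R]$. The terms of $\phi''(z)$ containing $u_k$ have a negative sum of order $A^{3-2k_1}$. Those containing $s_k$ have a sum of order $A^{2-k_0}$ with the sign of $s_{k_0}$, and they vanish if $k_0=\infty$. Assumption \ref{ass:deg} therefore gives
\begin{equation}\label{eq:concave}
-\phi''(z)\asymp A^{3-q},\qquad\text{and hence}\qquad |F|\le CA^{2-q}(Y+\Delta).
\end{equation}
Next,
\begin{equation}\label{eq:adot}
\dot a/\rho=RF+\sum_{k\ge2}(k-1)(u_kM_k-s_k)R^k ,
\end{equation}
where the sum is $O(A^{1-q})$. Thus $|\dot a|/a\le CA^{-q}(1+Y)\le C$. The same bound holds for $|\dot A|/A$, and $|\dot w|\le Cw$. Differentiating $F$ gives
\[
\dot F=\phi''(R)\dot R-\sum_{k\ge1}ku_k\dot M_kR^{k-1},\qquad \dot M_k=\av{\dot aR^k}+k\av{wFR^{k-1}}.
\]
The part $\av{wF}$ of $\dot M_1$ contributes $-u_1\av w\bar F$. All other terms add up to $O(A\max|F|+\max|\dot a|/A)=O(A^{3-q}(1+Y))$. We also have $\av w\frac{d}{d\tau}\bar F=\av{w\dot F}+\av{\dot w(F-\bar F)}$ and $\av w\asymp A^2$. We obtain
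\begin{equation}\label{eq:mfY}
\partial^+Y\le-cA^2Y+CA .
\end{equation}

By \eqref{eq:concave}, a neuron with the largest $R$ has the smallest $F$, and conversely. Moreover $\max F-\min F\ge cA^{2-q}\Delta$. Writing $F=(F-\bar F)+\bar F$ in the equation for $R$, we find
\begin{align*}
\partial^+\max R&\le-cA(\bar F-\min F)+CA^{3-q}Y,\\
\partial^+(-\min R)&\le-cA(\max F-\bar F)+CA^{3-q}Y .
\end{align*}
Consequently $\log\max R$ and $-\log\min R$ grow at rate at most $CA^{4-q}Y$. Adding the two inequalities and absorbing the term $\Delta\dot A/A$ gives
\begin{equation}\label{eq:mfD}
\partial^+\Delta\le-A^{4-q}(c\Delta-CY).
\end{equation}

\textbf{First phase.}
Shift time so that the hypothesis holds at time $0$. Let $A_1$ be the value of $A$ then, and put $\tau_1=A_1^{q-7/2}$. Consider times $\tau\le\tau_1$ before the state leaves $\mD_{2\Lambda}\cap\{A_1/2\le A\le2A_1\}$. By \eqref{eq:mfY},
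\[
Y\le\zeta_0A_1^{q-2}e^{-cA_1^2\tau}+C/A_1,\qquad\text{so}\qquad
\int_0^\tau A^{4-q}Y\le C(\zeta_0+A_1^{-1/2}).
\]
The integral of $A^{-q}(1+Y)$ obeys the same bound. This controls the changes of $\log a$ and $\log A$, and the growth of $\log\max R$ and $-\log\min R$. For small $\zeta_0$ and large $A_0$, there is therefore no exit up to time $\tau_1$. By \eqref{eq:mfD},
\[
\Delta(\tau_1)\le Ce^{-c\sqrt{A_1}}+C(\zeta_0+A_1^{-1/2}).
\]
Given any $\zeta>0$, we can thus choose $\zeta_0$ and $A_0$ so that $\Delta\le\zeta$ and $Y\le\zeta^2$ at time $\tau_1$.

\textbf{Second phase.}
Put $\chi=\Delta+Y+1/A$. We have $\bar F=s_1-u_1M_1+O(1/A)$, and $M_1/A$ lies between $\min R$ and $\max R$. Together with \eqref{eq:concave}, \eqref{eq:adot} and \eqref{eq:K}, this gives, for every neuron,
\begin{equation}\label{eq:mffinal}
AR=\beta+O(\chi),\qquad \dot a=\rho A^{1-q}\bigl(K+O(\chi)\bigr).
\end{equation}
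Fix $\zeta$ small, then $\zeta_0$ small and $A_0$ large. We check that the state stays in $\mD_{2\Lambda}$ with $A\ge A_0/2$, $\Delta\le\zeta$ and $Y\le\zeta^2$. The last two bounds persist by \eqref{eq:mfD} and \eqref{eq:mfY}. By \eqref{eq:mffinal}, $A$ increases, and $AR/\beta$ and $\dot a/\dot A$ lie in $(2/3,3/2)$. Finally,
\[
\frac d{d\tau}\frac aA=\frac{\dot A}{A}\Bigl(\frac{\dot a}{\dot A}-\frac aA\Bigr),
\]
so $a/A$ cannot leave $[1/(2\Lambda),2\Lambda]$.

Hence the solution is global and $A\asymp\tau^{1/q}$ for large $\tau$. By \eqref{eq:mfY}, $Y\to0$. Since $\int^\infty A^{4-q}\,d\tau=\infty$, \eqref{eq:mfD} then gives $\Delta\to0$. So $\chi\to0$. Averaging \eqref{eq:mffinal} gives $A^q\sim qK\rho\tau$. It also gives $\dot a/\dot A\to1$ and $AR\to\beta$ uniformly in $\xi$, which proves \eqref{eq:mflaw}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mf}]
For (i), put $\hat a=a/\bar a$, $\hat R=\bar aR$ and $s=\bar a^2\tau$. On bounded sets of these variables, uniformly in $\pi$,
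\[
F=s_1-u_1\av{\hat a\hat R}+O(1/\bar a),\qquad
\frac{d\hat R}{ds}=\hat aF+O(1/\bar a),\qquad \frac{d\hat a}{ds}=O(1/\bar a).
\]
Without the error terms, $\hat a\in[1,\Lambda]$ is constant in time and
\[
\hat R=\frac{\beta\hat a}{\av{\hat a^2}}\bigl(1-e^{-u_1\av{\hat a^2}s}\bigr),\qquad F=s_1e^{-u_1\av{\hat a^2}s}.
\]
Here $\hat a/\av{\hat a}$ and $\hat a\av{\hat a}/\av{\hat a^2}$ lie in $[1/\Lambda,\Lambda]$. Take $A_0,\zeta_0$ from Lemma \ref{lem:sync} with $2\Lambda$ in place of $\Lambda$. Fix $s$ with $e^{-u_1s}\le\min\{1/4,\zeta_0/(2s_1)\}$. By Gronwall's inequality, for large $\bar a$ the true state at that time lies in $\mD_{2\Lambda}$ and has $A\ge A_0$ and $|\bar F|\le\zeta_0$. The lemma applies.

For (ii), take $\Lambda=2$. By Theorem \ref{thm:scaling}, the solution of \eqref{eq:ode} started at $\bar a$ satisfies the hypotheses of Lemma \ref{lem:sync} strictly at some finite time. By continuous dependence in the supremum norm, so does the solution of \eqref{eq:mf} when $\operatorname{supp}\pi$ is close enough to $\bar a$.
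\end{proof}

\end{document}
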